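# On the Curse of Memory in Nonlinear Recurrent Networks: A Sharp Approximation Law for Every Linear Target

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a hidden state is needed to approximate a given linear input-output relationship uniformly over bounded inputs, when the state update may be any continuous map. For a memory kernel $\rho$ of unit mass, the best error at width $m$ equals the mass of the coefficients with $|\rho_t|>m/t$. This holds up to an arbitrarily small additive error and a factor in $m$ that is polylogarithmic in the horizon. Thus the curse of memory shared by all recurrent architectures comes from concentrated memory, and slow decay alone does not cause it. We refine this law to a formula with relative accuracy $1+\eta$. The formula characterizes all polynomial approximation rates for kernels with polynomial tails, with a transition at the rate $m^{-1/2}$. For linear targets that are not time-homogeneous, we prove that an embedded copying task is the only obstruction, up to logarithmic factors.

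## 1 Introduction

A recurrent neural network (RNN) carries everything it knows about the past in a hidden state of fixed dimension. How large this state must be is therefore a basic question about these models. Li, Han, E and Li (2021) studied it for linear RNNs and linear targets, measuring the error uniformly over bounded inputs. For a kernel that decays like $t^{-1-\omega}$, their upper bound on the width is exponential in $1/\omega$. They called this the *curse of memory*, and left open both a lower bound and the extension to gated architectures. Behind these two problems lies a broader one: which property of a target makes it expensive for *every* recurrent architecture?

We answer this question for linear targets, in discrete time and in the same norm. The results concern each individual target at each width. There are three main results.

1. **The envelope law.** A recurrence of width $m$ can reproduce the part of the kernel under the envelope $m/t$, and it loses the entire mass of the rest. Both bounds have leading constant one (Theorem 4.1).
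2. **A formula at high accuracy.** The optimal error is given, within a factor $1+\eta$, by a splitting of the kernel into three explicit parts. This determines all polynomial rates (Theorems 5.1 and 5.2).
3. **Copying is the only obstruction.** Without time-homogeneity, a target is hard exactly when past inputs can prescribe many future outputs independently (Theorem 5.3).

Widths are determined up to powers of the logarithm of the horizon, and the third result also loses one logarithm in the error. In the regime of Li et al. these factors are polynomial in $1/\omega$. The envelope law therefore identifies exactly the error that can be reached with polynomial width.

## 2 Related Work

Direct and inverse theorems for linear RNNs are due to Li et al. (2021, 2022); see Jiang et al. (2023) for a survey. Wang, Li and Li (2024) proved an inverse theorem for nonlinear RNNs: approximation that is stable under weight perturbations forces exponential decay of memory. We impose no such stability condition. Song (2026) found the sharp linear state complexity of the pure power law in forecast risk, and lower bounds for contractive nonlinear models. Hutter, Gül and Bölcskei (2022) count the bits needed to describe the network, which is a different resource.

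The work closest to our model is by Andersson and Yehudayoff (2025). They show that *exact* online convolution by continuous operations needs a state dimension comparable to the degree of the kernel's generating function. Our results show that approximate computation obeys a different law. Copying is a known obstacle for models with bounded state (Jelassi et al., 2024), and Theorem 5.3 gives a converse for linear targets.

Several ingredients are classical. Our upper bounds combine a width estimate of Carl and Pajor (1988) with the merge-and-reduce scheme of Bentley and Saxe (1980). Lower bounds by the Borsuk–Ulam theorem follow DeVore, Howard and Micchelli (1989). To add errors over all time scales we prove a stronger statement, in the spirit of Gromov's (2003) waist inequality, using the configuration space of Alon's (1987) necklace theorem. Our matrix decomposition uses the position of Lewis (1978), a volume estimate of Ball (1991), and a volumetric form of the Sauer–Shelah lemma (compare Rudelson and Vershynin, 2006).

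## 3 Problem Formulation

Inputs are sequences $x=(x_0,x_1,\dots)$ with $|x_t|\le1$. A real kernel $\rho=(\rho_1,\rho_2,\dots)\in\ell^1$ defines the target functionals

$$H_t(x)=\sum_{s=1}^{t}\rho_s\,x_{t-s},\qquad t\ge0 .$$

The kernel has *horizon* $T$ if $\rho_t=0$ for $t>T$. Throughout, $T\ge2$ is an integer, $L=\log_2(2T)$, and $C$ denotes absolute constants. Expressions used as widths are rounded up.

**Definition 3.1.** A *recurrence of width* $m\ge1$ consists of an initial state $h_0\in\mathbb R^m$, continuous maps $F_t$ and arbitrary maps $G_t$, with

$$h_{t+1}=F_t(h_t,x_t)\in\mathbb R^m,\qquad \hat y_t=G_t(h_t).$$

Its error is $\sup_t\sup_x|H_t(x)-\hat y_t|$. The infimum of the errors at width $m$ is $E_m(\rho)$.

This class contains tanh and ReLU RNNs, LSTMs, GRUs, selective state space models and stacks of these, with $m$ the total number of recurrent coordinates. Our upper bounds use only bounded states and continuous piecewise affine maps that are periodic in $t$. One extra coordinate, counting time modulo the period, makes them time-independent. We do not restrict the number of weights in the maps.

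**Linear RNNs and Hankel operators.** Let $\mathcal R_m$ be the set of kernels $r_t=c^\top W^{t-1}U$ with $W\in\mathbb R^{m\times m}$ of spectral radius below one. The error of the corresponding linear RNN is $\|\rho-r\|_1$. Every kernel of horizon $T$ lies in $\mathcal R_T$.

Let $\Gamma_\rho=(\rho_{i+j+1})_{i,j\ge0}$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Its operator norm on $\ell^2$ satisfies $\|\Gamma_\rho\|\le\|\rho\|_1$. Its Hilbert–Schmidt norm is

$$\|\rho\|_*:=\Big(\sum_t t\rho_t^2\Big)^{1/2}.$$

The following facts come from rescaling readouts and running recurrences in parallel. We use them without further mention.

**Proposition 3.1.** *$E_m$ is non-increasing in $m$, vanishes on $\mathcal R_m$, and satisfies $E_m(a\rho)=|a|E_m(\rho)$. Moreover,*

$$E_{m+m'}(\rho+\rho')\le E_m(\rho)+E_{m'}(\rho'),\qquad |E_m(\rho)-E_m(\rho')|\le\|\rho-\rho'\|_1 .$$

## 4 Approximation Theory

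Define the *spike mass* of a kernel at level $\lambda>0$ by

$$S_\rho(\lambda)=\sum_{t:\ |\rho_t|>\lambda/t}|\rho_t| .$$

Our first result says that this elementary quantity is the optimal error. It is proved in Appendices A and B.

**Theorem 4.1 (Envelope law).** *Let $\rho$ have horizon $T$ and $\|\rho\|_1\le1$. For all $m\ge1$ and $\lambda>0$,*

$$S_\rho(\lambda)-CL^{3/2}\sqrt{\frac m\lambda}\ \le\ E_m(\rho)\ \le\ S_\rho(\lambda)+CL^{4}\sqrt{\frac\lambda m}.$$

*In particular, for $0<\eta\le1$ and $P=CL^8/\eta^2$,*

$$S_\rho(Pm)-\eta\ \le\ E_m(\rho)\ \le\ S_\rho(m/P)+\eta .$$

For the upper bound, the state encodes a surrogate history. The surrogate has no more energy than the true history and nearly the same effect on every future output. For the lower bound, we find at each time scale a single state whose preimage leaves the spike contributions almost undetermined, on average over future times. Since this state does not depend on the future time, the losses from different scales add.

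The law ignores the signs of the kernel, and it sees obstructions that the Hankel singular values miss. Let $n$ be a power of two and $T=n^2$. Take $\rho_t=\pm1/n$ on $T-n<t\le T$, with Rudin–Shapiro signs. Every Hankel singular value is at most $\sup_{|z|=1}|\sum_t\rho_tz^t|\le\sqrt{2/n}$. Yet $S_\rho(n-1)=1$, so every recurrence of width $o(n/\log^3n)$ has error at least $1-o(1)$.

**The curse of memory in approximation.** We now let $\omega\to0^+$, as Li et al. do.

**Corollary 4.1.** *Let $\|\rho^\omega\|_1\le1$ and $\sum_{t>T}|\rho^\omega_t|\le T^{-\omega}$ for all $T$. Then*

$$\lim_{k\to\infty}\ \limsup_{\omega\to0^+}E_{\omega^{-k}}(\rho^\omega)=\lim_{k\to\infty}\ \limsup_{\omega\to0^+}S_{\rho^\omega}(\omega^{-k}).$$

Thus a family can be approximated to each fixed accuracy with polynomial width if and only if the right side is zero.

For example, put $a_t=t^{-\omega}-(t+1)^{-\omega}$, so that $\sum_ta_t=1$ and $a_t\sim\omega t^{-1-\omega}$. If $|\rho_t|\le a_t$, then $S_\rho(\omega)=0$. Truncating at $T=\lceil(2/\epsilon)^{1/\omega}\rceil$ shows that width $C\omega^{-7}\epsilon^{-2}\log^8(2/\epsilon)$ gives error $\epsilon$, for $\omega,\epsilon\le1$. A standard counting argument shows that this is impossible for linear RNNs.

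**Proposition 4.1.** *For all small $\omega$ there is a kernel with $a_t/3\le\rho_t\le a_t$ on which every linear RNN of width at most $2^{1/(3\omega)}$ has error at least $1/30$.*

## 5 Fine-grained Analysis of Approximation Rates

The additive error in Theorem 4.1 hides fast rates. To resolve them, we split the kernel into a part that a linear RNN computes, a part that is discarded, and a part that is compressed nonlinearly. Define

$$K_m(\rho)=\inf\Big\{\|b\|_1+\frac{\|g\|_*}{\sqrt m}\ :\ \rho=r+b+g,\ \ r\in\mathcal R_m\Big\}.$$

The next theorem says that no recurrence does substantially better than this strategy. It is proved in Appendix D.

**Theorem 5.1 (Direct and inverse theorem).** *Let $\rho$ have horizon $T$ and $\|\rho\|_1\le1$. Let $0<\eta\le1$ and $P=CL^{17}\eta^{-6}$. For every $m\ge1$,*

$$E_{Pm}(\rho)\le K_m(\rho)+\frac4T,\qquad K_{Pm}(\rho)\le(1+\eta)E_m(\rho)+\frac9T .$$

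One may replace $T$ by any larger integer, so the additive terms can be made as small as desired at logarithmic cost.

**Approximation rates.** For $\rho\in\ell^1$, put

$$\alpha(\rho)=\sup\{\alpha\ge0:E_m(\rho)=O(m^{-\alpha})\},\qquad p(\rho)=\sup\Big\{p\ge1:\sum_tt^{p-1}|\rho_t|^p<\infty\Big\}.$$

**Theorem 5.2 (All polynomial rates).** *Suppose that $\sum_{t>T}|\rho_t|=O(T^{-\omega})$ for some $\omega>0$.*

1. *If $p(\rho)<2$, then $\alpha(\rho)=1-1/p(\rho)$.*
2. *If $p(\rho)\ge2$, then $\alpha(\rho)=\sup\{\alpha:\sigma_m(\Gamma_\rho)=O(m^{-\alpha})\}\ge1/2$.*

Below the rate $m^{-1/2}$ only the magnitudes of the coefficients matter. Above it only the Hankel spectrum matters. The decay exponent $\omega$ appears in neither formula.

**Targets that are not time-homogeneous.** Consider any functionals $H_t(x)=\sum_{s<t}A_{ts}x_s$ for $0\le t<T$, and define $E_m(H)$ as before.

Say that $H$ *copies $k$ numbers at amplitude $\beta$* if there are times $\tau\le t_1<\dots<t_k<T$ with the following property. Every vector in $[-\beta,\beta]^k$ equals $(H_{t_1}(x),\dots,H_{t_k}(x))$ for some input $x$ that vanishes from time $\tau$ on. Let $\beta_k(H)$ be the largest such amplitude, or zero if there is none.

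**Theorem 5.3 (Copying is the only obstruction).** *For every such $H$ and every $m\ge1$,*

$$\beta_{m+1}(H)\le E_m(H),\qquad E_{CL^5m}(H)\le CL\,\beta_m(H).$$

The first inequality is the classical Borsuk–Ulam bound. The second rests on a decomposition of arbitrary matrices with dimension-free constants (Lemma C.2). Both are proved in Appendix C.

## 6 Conclusion

We have characterized the state dimension needed to approximate each linear target uniformly over bounded inputs, up to logarithmic factors. At fixed accuracy the relevant measure of memory is the spike mass. Slow decay can force exponential width on a linear RNN, while a nonlinear recurrence needs such width only when the kernel is concentrated on a sparse set of lags.

The powers of $L$ have not been optimized. The theorems concern the size of the state, and they do not bound the number of weights or the training time. Extending the characterization to nonlinear targets remains open.

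## A Approximation by Nonlinear Compression

We use the following published result.

**Theorem A.1 (Carl and Pajor, 1988).** *Let $e_1,\dots,e_R$ be unit vectors in a Euclidean space, and let $d\ge1$. There is a subspace $Y\subset\mathbb R^R$ of codimension at most $d$ such that*

$$\Big\|\sum_iy_ie_i\Big\|_2\le\delta\|y\|_1\quad(y\in Y),\qquad\delta=C\sqrt{\log(2R)/d}.$$

**Lemma A.1.** *Let $e_1,\dots,e_R\in\mathbb R^n$ and $a\ge0$. There are continuous piecewise affine maps $\mathrm{Enc}:\mathbb R^n\to\mathbb R^d$ and $\mathrm{Dec}:\mathbb R^d\to\mathbb R^n$ such that, whenever $\|\xi\|_2\le a$, the vector $\tilde\xi=\mathrm{Dec}(\mathrm{Enc}\,\xi)$ satisfies*

$$\|\tilde\xi\|_2\le\|\xi\|_2,\qquad|\langle e_i,\xi-\tilde\xi\rangle|\le2\delta a\|e_i\|_2\quad\text{for all }i.$$

*Proof.* Discard zero vectors and normalize the others. Let $A$ have rows $e_i$, and put $V=Y^\perp$, so $\dim V\le d$. By duality, for $\|\xi\|_2\le a$,

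$$\operatorname{dist}_\infty(A\xi,V)=\max\{\langle y,A\xi\rangle:y\in Y,\ \|y\|_1\le1\}\le\delta a.$$

Consider the polyhedron $\mathcal P=\{(\xi,v)\in\mathbb R^n\times V:\|A\xi-v\|_\infty\le\delta a\}$. Let $\mathrm{Enc}(\xi)$ be the shortest $v$ with $(\xi,v)\in\mathcal P$. Let $\mathrm{Dec}(v)$ be the shortest $\xi'$ with $(\xi',v)\in\mathcal P$. The original $\xi$ competes in the second minimization, which gives the first inequality. Both $A\xi$ and $A\tilde\xi$ lie within $\delta a$ of $v$, which gives the second.

The shortest point of a nonempty polyhedron $\{y:By\le b\}$ is continuous and piecewise linear in $b$. Indeed, it equals $B_I^\top(B_IB_I^\top)^{-1}b_I$ for some independent set $I$ of rows, and the optimality conditions for each $I$ define a closed polyhedron of vectors $b$. Hence both maps are continuous and piecewise affine on their polyhedral domains. Extend them by composing with the nearest-point projections onto these domains. ∎

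The bound $\|\tilde\xi\|_2\le\|\xi\|_2$ lets us compress repeatedly without amplifying earlier errors.

**Lemma A.2.** *Let $N$ be a power of two. Let $Q$ be an $R\times N$ matrix with $Q_{ij}=\sqrt{\mu_j}\,e_{ij}$, where $\mu_j\ge0$. For every $d\ge1$, there is a recurrence of width $d\log_2(2N)$ that reads $x\in[-1,1]^N$ and whose final state determines every coordinate of $Qx$ within*

$$C\log_2(2N)\sqrt{\frac{\log(2R)}d}\ \Big(\sum_j\mu_j\Big)^{1/2}\max_i\|e_i\|_2 .$$

*Proof.* Put $\xi^{(0)}_j=\sqrt{\mu_j}\,x_j$. For each dyadic interval $I$, take the maps of Lemma A.1 for the restrictions $e_i|_I$ and the radius $a_I=(\sum_{j\in I}\mu_j)^{1/2}$. Obtain $\xi^{(l)}$ from $\xi^{(l-1)}$ by encoding and decoding on each dyadic interval of length $2^l$.

By induction, the vector encoded on $I$ has norm at most $a_I$. So the lemma applies, and Cauchy–Schwarz gives

$$|\langle e_i,\xi^{(l)}-\xi^{(l-1)}\rangle|\le2\delta\sum_{|I|=2^l}a_I\|e_i|_I\|_2\le2\delta\Big(\sum_j\mu_j\Big)^{1/2}\|e_i\|_2 .$$

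Summing over $l\le\log_2N$ gives the error bound.

To compute online, store the codes of the maximal dyadic intervals already read, with singletons stored exactly. There is at most one of each length. When two siblings are complete, decode them, concatenate, and encode for the parent. The merges triggered by one input form one continuous piecewise affine update. ∎

**Dyadic cuts.** For $\tau\ge1$, let $N(\tau)$ be the largest power of two dividing $\tau$. Call $\tau$ a *cut for* $t$ if $\tau\le t<\tau+N(\tau)$. The cuts for $t$ are the positive integers obtained by zeroing some final binary digits of $t$. Their *input blocks* $[\tau-N(\tau),\tau)$ partition $[0,t)$. The input $x_{\tau-1-j}$ enters $H_{\tau+i}$ with coefficient $\rho_{i+j+1}$.

**Proposition A.1.** *If $g$ has horizon $T$, then $E_m(g)\le CL^4m^{-1/2}\|g\|_*$.*

*Proof.* Let $J=\lceil\log_2T\rceil$, and replace $N(\tau)$ by $N=\min\{N(\tau),2^J\}$ in the definition of cuts. Each $t$ then has at most $J+1$ cuts. Their input blocks are disjoint and contain every input that affects $H_t$.

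For each $\tau$, apply Lemma A.2 to $(g_{i+j+1})_{0\le i,j<N}$, with columns taken in order of arrival. Use

$$\mu_j=\frac1{j+1},\qquad e_{ij}=\sqrt{j+1}\,g_{i+j+1}.$$

Then $\sum_j\mu_j\le CL$ and $\|e_i\|_2\le\|g\|_*$. Run this recurrence on the input block, and hold its final state during $[\tau,\tau+N)$. The readout adds the decoded contributions.

One register suffices for each $N<2^J$, and two alternating registers suffice for $N=2^J$. So the width is at most $d(J+2)^2$, and the error is at most $CL^3d^{-1/2}\|g\|_*$. Take $d=\lfloor m/(J+2)^2\rfloor$. If this is zero, use $E_m(g)\le\|g\|_1\le C\sqrt L\,\|g\|_*$ instead. ∎

## B The Envelope Law and the Curse of Memory

We need one topological result.

**Theorem B.1 (Dold, 1983).** *Let $p$ be prime. There is no continuous equivariant map from a $(D-1)$-connected $\mathbb Z_p$-complex to a finite $(D-1)$-dimensional complex on which $\mathbb Z_p$ acts freely.*

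For a compact set $Z$, write $\operatorname{osc}_Zw=\max_{x\in Z}\langle w,x\rangle-\min_{x\in Z}\langle w,x\rangle$.

**Lemma B.1 (A wide fiber).** *Let $A$ be an $N\times N$ matrix with rows $w_i$, whose absolute row and column sums are at most one. For each $i$, let $B_i$ be a set of at most $qN$ columns, and put $\kappa_i=\sum_{j\in B_i}|A_{ij}|$. Every continuous map $h:[-1,1]^N\to\mathbb R^m$ has a nonempty fiber $Z$ with*

$$\frac1N\sum_i\Big(\frac12\operatorname{osc}_Zw_i-\kappa_i\Big)\ge-C\sqrt{mq\ell},\qquad\ell=\log_2(2N).$$

*Proof.* We may assume $q\ge1/N$ and $mq\ell\le1$, since the claim is otherwise trivial. Put $n=\lceil\sqrt{m\ell/q}\,\rceil$, so that $m\le n\le N$. Choose a prime $p\in(Nn,2Nn]$, and set

$$M=pn,\qquad D=(m+1)(p-1).$$

Then $D/M\le2m/n\le2$ and $Nn^2<M\le2N^3$.

Let $\Omega$ index the $2N$ signed rows $\pm w_i$. For $a\in\Omega$, write $w_a,B_a,\kappa_a$ for the associated objects. Put $v_a=\operatorname{sgn}(w_a)1_{B_a}$, so that $\langle w_a,v_a\rangle=\kappa_a$.

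**(1) Splittings.** A *splitting* cuts $[0,M]$ into $D+1$ consecutive pieces and gives each piece of positive length a label in $\mathbb Z_p$. The splittings form the $(D+1)$-fold join of $\mathbb Z_p$, which is $(D-1)$-connected. The group acts by shifting labels.

Let $s_k^\nu$ be the length of the part of $[k-1,k]$ labelled $\nu$. The *pattern* of a splitting is $\{(k,\nu):s_k^\nu>0\}$, and it has at most $M+D$ elements. It is determined by the labels, by which pieces are empty, and by the positions of the cuts relative to the integers. So the number of patterns is at most

$$(2M+1)^D(p+1)^{D+1}\le(3M)^{3D}.$$

Call $k$ *whole* if $s_k^\nu=1$ for some $\nu$. In that case put $\mathcal N_k=\{l\ne k:s_l^\nu>0\}$. These notions depend only on the pattern, and at most $D$ indices are not whole.

Call a splitting *balanced* if every label has total length $n$. Each label then has at most $n$ whole indices, so

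$$\sum_{k\text{ whole}}|\mathcal N_k|\le n(M+D)\le3nM. \tag{B.1}$$

**(2) A good sequence of rows.** Draw $a_1,\dots,a_M$ independently and uniformly from $\Omega$. Fix a pattern satisfying (B.1). For whole $k$, let $\zeta_k^-\in[0,1]$ be the $\ell^1$ mass of $w_{a_k}$ on the union of the sets $B_{a_l}$ with $l\in\mathcal N_k$ and $l<k$. Define $\zeta_k^+$ in the same way with $l>k$.

The union has at most $qN|\mathcal N_k|$ columns. Each entry of a random signed row has mean absolute value at most $1/N$. Hence

$$\mathbb E[\zeta_k^-\mid a_1,\dots,a_{k-1}]\le q|\mathcal N_k|.$$

Since $e^\zeta\le1+2\zeta$ on $[0,1]$, we get $\mathbb E\exp(\sum_k\zeta_k^-)\le e^{6qnM}$. Exposing the rows in reverse order gives the same bound for $\zeta^+$. By Markov's inequality and a union bound, with probability at least $1-2(3M)^{-D}>1/2$,

$$\sum_{k\text{ whole}}\zeta_k^\pm\le6qnM+4D\ln(3M) \tag{B.2}$$

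for both signs and all patterns satisfying (B.1).

The expected $\ell^1$ distance between the empirical distribution of the $a_k$ and the uniform distribution is at most $\sqrt{2N/M}\le\sqrt2/n$. So this distance is at most $3/n$ with probability above $1/2$. Fix a sequence with both properties.

**(3) Many inputs in one fiber.** To each splitting associate the inputs

$$x^\nu=\operatorname{clip}\Big(\sum_ks_k^\nu v_{a_k}\Big),\qquad\nu\in\mathbb Z_p,$$

where each coordinate is clipped to $[-1,1]$. Consider the $p$ vectors $(h(x^\nu),\sum_ks_k^\nu)\in\mathbb R^{m+1}$.

Suppose they never all agree. Subtracting their mean and normalizing gives an equivariant map to the unit sphere of $\{(y_\nu):\sum_\nu y_\nu=0\}$. This sphere has dimension $D-1$, and the cyclic shift acts freely on it because $p$ is prime. This contradicts Theorem B.1. Hence some balanced splitting has all its inputs $x^\nu$ in one fiber $Z$.

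**(4) The fiber is wide.** Put $\psi(a)=\max_{x\in Z}\langle w_a,x\rangle-\kappa_a$, which lies in $[-2,1]$. If $k$ is whole with label $\nu$, then $x^\nu$ agrees with $v_{a_k}$ outside $\bigcup_{l\in\mathcal N_k}B_{a_l}$. Therefore $\psi(a_k)\ge-2(\zeta_k^-+\zeta_k^+)$. By (B.2),

$$\frac1M\sum_k\psi(a_k)\ge-\frac{2D}M-24qn-\frac{16D\ln(3M)}M\ge-C\Big(qn+\frac{m\ell}n\Big)\ge-C\sqrt{mq\ell}.$$

The mean of $\psi$ over $\Omega$ differs from the left side by at most $6/n\le6\sqrt{mq\ell}$. That mean is the quantity in the lemma. ∎

*Proof of Theorem 4.1.* Let $\Sigma=\{t:t|\rho_t|>\lambda\}$. The restriction $g$ of $\rho$ to the complement of $\Sigma$ satisfies $\|g\|_*^2\le\lambda\|\rho\|_1\le\lambda$ and $\|\rho-g\|_1=S_\rho(\lambda)$. Proposition A.1 gives the upper bound.

For the lower bound, take a recurrence of width $m$ and error $\epsilon$. We may assume $\lambda<T$, since otherwise $\Sigma$ is empty. Put $J=\lceil2\log_2T\rceil$.

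We define states $z_\tau$ for $0\le\tau<2^J$, starting with $z_0=h_0$. For $\tau\ge1$ and $N=N(\tau)$, start the recurrence in state $z_{\tau-N}$ at time $\tau-N$. Its state at time $\tau$ is a continuous function of the input block. Apply Lemma B.1 to this function, with

$$A=(\rho_{i+j+1})_{0\le i,j<N},\qquad B_i=\{j:i+j+1\in\Sigma\},\qquad q=2/\lambda.$$

This value of $q$ is valid because each $t\in\Sigma\cap[1,2N]$ has $|\rho_t|>\lambda/(2N)$. Let $Z_\tau$ be the resulting fiber and $z_\tau$ its value. Write $w_{\tau,i}$ and $\kappa_{\tau,i}$ for the rows and masses in this application.

Fix $t<2^J$. For each cut $\tau$ for $t$, fill its input block with any element of $Z_\tau$. All these choices produce the same state $z_t$, and hence the same prediction. The blocks are disjoint and the target is linear, so

$$\epsilon\ge\sum_{\tau\text{ cut for }t}\frac12\operatorname{osc}_{Z_\tau}w_{\tau,t-\tau}.$$

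Sum over $t<2^J$. Lemma B.1 and the identity $\sum_{\tau<2^J}N(\tau)=J2^{J-1}$ give

$$2^J\epsilon\ge\sum_\tau\sum_{i<N(\tau)}\kappa_{\tau,i}-CJ2^J\sqrt{mJ/\lambda}.$$

Since the input blocks of the cuts for $t$ partition $[0,t)$, the double sum equals

$$\sum_{t<2^J}\ \sum_{s\in\Sigma,\ s\le t}|\rho_s|\ \ge\ (2^J-T)S_\rho(\lambda).$$

Divide by $2^J$ and use $T/2^J\le1/T\le\sqrt{m/\lambda}$. ∎

*Proof of Corollary 4.1.* Truncating at $T=\lceil2^{1/\omega^2}\rceil$ changes $E_m$ and $S$ by at most $2^{-1/\omega}$, and gives $L=O(\omega^{-2})$. By Theorem 4.1, as $\omega\to0^+$,

$$S_{\rho^\omega}(\omega^{-k-17})-o(1)\le E_{\omega^{-k}}(\rho^\omega)\le S_{\rho^\omega}(\omega^{-k+17})+o(1).$$

Take the upper limit in $\omega$, and then the monotone limit in $k$. ∎

*Proof of Proposition 4.1.* Take $\rho_t=a_t(2+\xi_t)/3$ with independent uniform signs $\xi_t$. Put $N=\lceil2^{1/\omega}\rceil$ and restrict all sums to $N\le t<N^2$. Then $\sum a_t=1/4+o(1)$ and $\sum a_t^2\le1/N$.

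The numbers $c^\top W^{t-1}U-2a_t/3$ are polynomials of degree at most $N^2$ in $m^2+2m$ variables. A family of $s$ polynomials of degree at most $d$ in $k\le s$ variables has at most $(Cds/k)^k$ sign patterns (Pollack and Roy, 1993). For $m\le N^{1/3}$ this leaves $e^{o(N)}$ patterns $(\chi_t)$, with $\chi_t\in\{-1,0,1\}$.

By Hoeffding's inequality, each pattern has $\sum a_t\xi_t\chi_t>1/25$ with probability at most $e^{-N/1250}$. So some choice of $\xi$ avoids all these events. For that choice, a network with pattern $\chi$ has error at least $\frac16\sum a_t(1-\xi_t\chi_t)\ge1/30$ when $\omega$ is small. ∎

## C Copying and the Decomposition of Matrices

Let $A$ be a real matrix with $N$ columns. For a set $I$ of rows, put $\mathcal Z_I=A_I[-1,1]^N$. Let $\beta_k(A)$ be the largest $\beta$ such that $\mathcal Z_I\supset[-\beta,\beta]^I$ for some $I$ of size $k$. It is zero if $A$ has fewer than $k$ rows. Passing to a submatrix cannot increase it.

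**Lemma C.1.** *Suppose $A$ gives the contribution of inputs before time $\tau$ to target outputs from time $\tau$ on. Every recurrence of width $m$ has error at least $\beta_{m+1}(A)$.*

*Proof.* Let $|I|=m+1$ and $\mathcal Z_I\supset[-\beta,\beta]^I$. For $s\in\{\pm1\}^I$, choose inputs $x^s$ with $A_Ix^s=\beta s$ and $x^{-s}=-x^s$. The map

$$x(y)=\sum_s x^s\prod_{i\in I}\frac{1+s_iy_i}2,\qquad y\in[-1,1]^I,$$

is odd, takes values in $[-1,1]^N$, and satisfies $A_Ix(y)=\beta y$. Set all other inputs to zero. By the Borsuk–Ulam theorem, there is $y$ with $\|y\|_\infty=1$ such that $\pm x(y)$ give the same state at time $\tau$. The later predictions agree, while some target outputs differ by $2\beta$. ∎

**Lemma C.2 (Decomposition).** *Let $\beta>\beta_k(A)$. There are an integer $0\le n<2k$, weights $\mu_j\ge0$, and vectors $v_j\in\mathbb R^n$ of length at most one, with*

$$\sum_j\mu_j=n,\qquad\sum_j\mu_jv_jv_j^\top=\mathrm{Id}, \tag{C.1}$$

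*such that every row of $A$ has the form*

$$A_{ij}=\mu_j\langle v_j,z_i\rangle+s_{ij}+\sqrt{\mu_j}\,e_{ij},\qquad z_i\in\mathbb R^n,\quad\|s_i\|_1\le30\beta,\quad\|e_i\|_2\le30\beta. \tag{C.2}$$

*Proof.* **(1) Determinants and volumes.** For a set $I$ of $n$ rows, let $\Delta(I)$ be the maximum of $|\det(A_IB)|$ over $N\times n$ matrices $B$ whose rows have length at most one. Put $\Delta(\emptyset)=1$. Then $\Delta(I)>0$ exactly when the rows in $I$ are independent.

In that case take a maximizer $B$, with rows $v_j^\top$. Put $M=A_IB$, and let $u_j$ be the columns of $M^{-1}A_I$, so that $\sum_ju_jv_j^\top=\mathrm{Id}$. Replacing $v_j$ by a vector $v$ of the unit ball multiplies the determinant by $1+\langle u_j,v-v_j\rangle$. Maximality therefore gives $u_j=\mu_jv_j$ with $\mu_j=\|u_j\|_2$, and $\|v_j\|_2=1$ whenever $\mu_j>0$. Taking the trace gives (C.1).

Now $M^{-1}\mathcal Z_I=\sum_j[-\mu_jv_j,\mu_jv_j]$. By Hadamard's inequality and the Cauchy–Binet formula, its volume is

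$$2^n\sum_{|J|=n}|\det(v_j)_{j\in J}|\prod_{j\in J}\mu_j\ \ge\ 2^n\sum_{|J|=n}\big(\det(v_j)_{j\in J}\big)^2\prod_{j\in J}\mu_j=2^n.$$

It lies in the ball of radius $\sqrt n$, since $\sum_j\mu_j|\langle v_j,y\rangle|\le\sqrt n\,\|y\|_2$. That ball has volume at most $(2\pi e)^{n/2}\le5^n$. Hence

$$2^{|I|}\Delta(I)\le\operatorname{vol}\mathcal Z_I\le5^{|I|}\Delta(I). \tag{C.3}$$

**(2) Choice of rows.** Choose $I$ to maximize $\Delta(I)/(10\beta)^{|I|}$, and put $n=|I|$. Then $\Delta(I)>0$. We show that $n<2k$.

Let $\mathcal Z$ be compact and convex, and fix a coordinate direction. *Eroding* $\mathcal Z$ means keeping the midpoints of its segments of length $2\beta$ in that direction. The result is convex, and each chord is shortened by at most $2\beta$. So the volume of $\mathcal Z$ is at most the volume of its erosion plus $2\beta$ times the volume of its projection along that direction.

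Apply this to $\mathcal Z_I$ in each coordinate in turn. We obtain

$$\operatorname{vol}\mathcal Z_I\le\sum_{J\subset I}(2\beta)^{n-|J|}\operatorname{vol}\mathcal Z^J,$$

where $\mathcal Z^J\subset\mathbb R^J$ results from eroding the coordinates in $J$ and projecting out the others. By induction over the coordinates, $\mathcal Z^J+[-\beta,\beta]^J\subset\mathcal Z_J$.

If $\mathcal Z^J$ is nonempty, then the symmetric convex set $\mathcal Z_J$ contains $[-\beta,\beta]^J$, which forces $|J|<k$. Using (C.3) and $\Delta(J)\le(10\beta)^{|J|-n}\Delta(I)$, we get

$$2^n\le\sum_{J\subset I,\ |J|<k}5^{2|J|-n}.$$

If $n\ge2k$, each of the at most $2^n$ terms is below one, which is a contradiction.

**(3) The remaining rows.** The span of the rows in $I$ consists of the vectors $(\mu_j\langle v_j,z\rangle)_j$, so (C.2) holds for these rows. Let $w$ be another row. Suppose that

$$A_Iy=0,\qquad\|y\|_\infty\le1,\qquad\sum_j\mu_jy_j^2\le1.$$

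Let $B'$ have rows $\big(\sqrt{1-y_j^2/2}\;v_j^\top,\ y_j/\sqrt2\big)$, which have length at most one. The matrix $A_{I\cup\{w\}}B'$ is block triangular. Its determinant has modulus

$$\Delta(I)\det(\mathrm{Id}-X)\frac{|\langle w,y\rangle|}{\sqrt2},\qquad X=\sum_j\mu_j\Big(1-\sqrt{1-y_j^2/2}\Big)v_jv_j^\top.$$

Here $X$ is positive semidefinite with trace at most $1/2$, so $\det(\mathrm{Id}-X)\ge1/2$. Since $\Delta(I\cup\{w\})\le10\beta\Delta(I)$, it follows that $|\langle w,y\rangle|\le30\beta$.

The vectors of the form (C.2) make up a closed convex set. If $w$ lay outside it, separation would give $y$ with $A_Iy=0$ and

$$\langle w,y\rangle>30\beta\Big(\|y\|_\infty+\Big(\sum_j\mu_jy_j^2\Big)^{1/2}\Big).$$

After rescaling $y$, this contradicts the bound just proved. ∎

*Proof of Theorem 5.3.* The first inequality is Lemma C.1.

For the second, fix $\beta>\beta_m(H)$. For each $1\le\tau<T$, consider the submatrix with columns in $[\tau-N(\tau),\tau)$ and rows in $[\tau,\tau+N(\tau))\cap[0,T)$. Decompose it by Lemma C.2 with $k=m$, and treat the three terms of (C.2) as follows.

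- Compute the first exactly, by accumulating $\sum_j\mu_jv_jx_j$ in fewer than $2m$ coordinates.
- Discard the second, at a cost of $30\beta$.
- Apply Lemma A.2 to the third with $d=\lceil L^3m\rceil$. This uses width $CL^4m$ and has error $C\beta$.

One register for each value of $N(\tau)$ suffices, and each output has at most $L$ cuts. So the width is $CL^5m$ and the error is at most $CL\beta$. Let $\beta$ decrease to $\beta_m(H)$. ∎

## D The Direct and Inverse Theorem and Approximation Rates

We use the theorem of Adamjan, Arov and Krein (1971): a bounded Hankel operator has a Hankel approximant of rank at most $k$ at distance $\sigma_{k+1}$. Taking real parts and applying Kronecker's realization theorem gives

$$r\in\mathcal R_{2k}\quad\text{with}\quad\|\Gamma_{\rho-r}\|\le\sigma_{k+1}(\Gamma_\rho). \tag{D.1}$$

The next lemma recovers eigenvalues from widths of powers, a device from the theory of $s$-numbers (König, 1986).

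**Lemma D.1.** *If $\rho$ has horizon $T$ and $J=\lceil\log_2T\rceil$, then $\sigma_{Jm+1}(\Gamma_\rho)\le\sqrt2\,E_m(\rho)$.*

*Proof.* Regard $\Gamma=\Gamma_\rho$ as a symmetric $T\times T$ matrix. We may assume $Jm<T$. Take a recurrence of error $\epsilon$, and let $h(x)$ be its state after reading $x\in[-1,1]^T$ in reverse order. Define

$$\Phi(x)=\|x\|_\infty\big(h(x/\|x\|_\infty)-h(-x/\|x\|_\infty)\big),\qquad\Phi(0)=0.$$

This map is odd and continuous. If $\Phi(x)=0$, then continuing both inputs by zeros shows that $\|\Gamma x\|_\infty\le\epsilon\|x\|_\infty$.

Apply the Borsuk–Ulam theorem in the span of the $Jm+1$ eigenvectors with the largest absolute eigenvalues. It gives a unit vector $x$ with $\Phi(\Gamma^ix)=0$ for all $0\le i<J$. Therefore

$$\sigma_{Jm+1}^J\le\|\Gamma^Jx\|_2\le\sqrt T\,\|\Gamma^Jx\|_\infty\le\sqrt T\,\epsilon^J.$$

Take $J$-th roots. ∎

To control infinite tails we multiply kernels by $\phi_t=e^{-t/T^2}$. This preserves $\mathcal R_k$ and does not increase $\|\cdot\|_1$ or $\|\cdot\|_*$. It also does not increase the Hankel operator norm, because it multiplies the Hankel matrix on both sides by diagonal contractions. For $\rho$ as in Theorem 5.1,

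$$\|\rho-\phi\rho\|_1\le\frac1T,\qquad\sum_{t>T^3}\phi_t\le T^2e^{-T}\le\frac2T. \tag{D.2}$$

*Proof of Theorem 5.1.* **The direct inequality.** We may assume $m<T$, since otherwise $E_m(\rho)=0$. Choose $\rho=r+b+g$ with $r\in\mathcal R_m$ and

$$\|b\|_1+m^{-1/2}\|g\|_*\le K_m(\rho)+1/T\le2.$$

Then $|g_t|\le2\sqrt{m/t}\le1$ for $t>T^3$. Let $\tilde g$ be the restriction of $\phi g$ to $[1,T^3]$. By (D.2),

$$\|\rho-\phi r-\tilde g\|_1\le\|b\|_1+3/T.$$

Proposition A.1 gives $E_{CL^8m}(\tilde g)\le m^{-1/2}\|g\|_*$. Adding the linear RNN for $\phi r$ proves the claim.

**The inverse inequality.** Put $\epsilon=E_m(\rho)+3/T$. We remove the large singular values, decompose the remainder with a logarithmic loss, and then use the envelope law to eliminate that loss.

**(1) Removing the linear part.** By Lemma D.1 and (D.1), there is $r^0\in\mathcal R_{2Jm}$ with $\|\Gamma_{\rho-r^0}\|\le\min\{1,\sqrt2E_m(\rho)\}$. In particular $|\rho_t-r_t^0|\le1$ for all $t$. Put $r=\phi r^0$, and let $f$ be the restriction of $\phi(\rho-r^0)$ to $[1,T^3]$. With $m_1=(2J+1)m$, (D.2) gives

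$$\|\rho-r-f\|_1\le3/T,\qquad\|\Gamma_f\|\le2\epsilon,\qquad E_{m_1}(f)\le\epsilon.$$

**(2) A first decomposition.** We claim that $f=b+g$, where both kernels have horizon $T^3$ and

$$\|b\|_1\le CL\epsilon,\qquad\|g\|_*^2\le CLm_1\epsilon^2. \tag{D.3}$$

For a power of two $N<T^3$, let $A=(f_{i+j+1})_{0\le i<2N,\ 0\le j<N}$. Lemma C.1 gives $\beta_{m_1+1}(A)\le\epsilon$. Apply Lemma C.2 with $k=m_1+1$ and $\beta=2\epsilon$, so that $n\le4m_1$.

Multiply (C.2) by $v_j$ and sum over $j$. By (C.1),

$$\|z_i\|_2\le\Big\|\sum_jA_{ij}v_j\Big\|_2+\|s_i\|_1+\|e_i\|_2.$$

Moreover, $\sum_i\|\sum_jA_{ij}v_j\|_2^2\le\|A\|^2\sum_j\|v_j\|_2^2\le4N\epsilon^2$. Setting $e'_{ij}=e_{ij}+\sqrt{\mu_j}\langle v_j,z_i\rangle$, we have $\|e_i'\|_2\le\|e_i\|_2+\|z_i\|_2$. Hence

$$A_{ij}=s_{ij}+\sqrt{\mu_j}\,e'_{ij},\qquad\sum_{i,j}|s_{ij}|\le CN\epsilon,\qquad\sum_{i,j}(e'_{ij})^2\le CN\epsilon^2.$$

At least $N/2$ columns have $\mu_j\le2n/N$. For $N<t\le2N$, define $b_t$ and $g_t$ as the averages of $s_{t-1-j,j}$ and $\sqrt{\mu_j}\,e'_{t-1-j,j}$ over these columns. Then $f_t=b_t+g_t$, and convexity gives

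$$\sum_{N<t\le2N}|b_t|\le C\epsilon,\qquad\sum_{N<t\le2N}tg_t^2\le2N\cdot\frac2N\cdot\frac{2n}N\cdot CN\epsilon^2\le Cm_1\epsilon^2.$$

Put $b_1=f_1$ and $g_1=0$, noting that $|f_1|\le2\epsilon$. Set both kernels to zero beyond $T^3$. Summing over $N$ proves (D.3).

**(3) Eliminating the loss.** By Proposition A.1, $g$ can be approximated within $\eta\epsilon$ at width $CL^9m_1\eta^{-2}$. Since $b=f-g$,

$$E_{m_2}(b)\le(1+\eta)\epsilon,\qquad m_2=CL^{10}\eta^{-2}m.$$

Let $a=CL\epsilon$ be the bound on $\|b\|_1$ in (D.3). Apply the lower bound of Theorem 4.1 to $b/a$, with $\lambda=CL^5\eta^{-2}m_2$ and a sufficiently large constant. This gives

$$aS_{b/a}(\lambda)\le E_{m_2}(b)+CaL^{3/2}\sqrt{m_2/\lambda}\le(1+2\eta)\epsilon.$$

Split $b=b'+g'$, where $b'$ is the restriction to $\{t:t|b_t|>a\lambda\}$. Then $\|b'\|_1\le(1+2\eta)\epsilon$ and $\|g'\|_*\le a\sqrt\lambda$. Thus

$$\|g+g'\|_*^2\le CL^{17}\eta^{-4}m\epsilon^2.$$

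With $P=CL^{17}\eta^{-6}$, the decomposition $\rho=r+(b'+\rho-r-f)+(g+g')$ shows that

$$K_{Pm}(\rho)\le(1+3\eta)\epsilon+3/T.$$

Replacing $\eta$ by $\eta/3$ completes the proof. ∎

*Proof of Theorem 5.2.* Normalize so that $\|\rho\|_1\le1$. Both $E_m$ and $K_m$ are non-increasing in $m$ and $1$-Lipschitz in $\ell^1$. Apply Theorem 5.1 to the truncation at $T=m^k$, for arbitrarily large fixed $k$. The width factor is polylogarithmic in $m$, and the additive errors are $O(m^{-k\min\{1,\omega\}})$. Hence

$$\alpha(\rho)=\sup\{\alpha\ge0:K_m(\rho)=O(m^{-\alpha})\}.$$

Write $\sigma_k=\sigma_k(\Gamma_\rho)$. We prove four facts.

**(a)** *If $1\le p\le2$ and $\sum_tt^{p-1}|\rho_t|^p<\infty$, then $K_m=O(m^{1/p-1})$.* Let $b$ be the restriction of $\rho$ to $\{t:t|\rho_t|>\lambda\}$, and let $g=\rho-b$. Then $\|b\|_1=O(\lambda^{1-p})$ and $\|g\|_*^2=O(\lambda^{2-p})$. Take $\lambda=m^{1/p}$.

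**(b)** *We have $\sigma_{2m}\le K_m$.* If $\rho=r+b+g$ with $r\in\mathcal R_m$, then $\Gamma_r$ has rank at most $m$. So

$$\sigma_{2m}\le\|\Gamma_b\|+\sigma_m(\Gamma_g)\le\|b\|_1+m^{-1/2}\|g\|_*.$$

**(c)** *If $\sigma_m=O(m^{-\alpha})$ with $\alpha>1/2$, then $K_m=O(m^{-\alpha})$.* Take $r\in\mathcal R_{2m}$ from (D.1). The $k$-th singular value of $\Gamma_{\rho-r}$ is at most $\sigma_{m+1}$, and it is at most $\sigma_{k-2m}$ when $k>2m$. Hence

$$\|\rho-r\|_*^2\le3m\sigma_{m+1}^2+\sum_{k>m}\sigma_k^2=O(m^{1-2\alpha}).$$

**(d)** *If $K_m=O(m^{-\alpha})$ with $0<\alpha<1/2$, then $p(\rho)\ge1/(1-\alpha)$.* Take $\rho=r+b+g$ with $r\in\mathcal R_m$ and cost $O(m^{-\alpha})$. The Euclidean norm of the first $m$ singular values is a norm on operators. With (b), this gives

$$\|r\|_*\le\Big(\sum_{k\le m}\sigma_k^2\Big)^{1/2}+\sqrt m\,\|b\|_1+\|g\|_*=O(m^{1/2-\alpha}).$$

If $t|\rho_t|>\lambda$, then either $|\rho_t|\le2|b_t|$ or $|\rho_t|\le4t(r_t+g_t)^2/\lambda$. Therefore

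$$S_\rho(\lambda)=O(m^{-\alpha}+m^{1-2\alpha}/\lambda).$$

For $\lambda\ge1$, choosing $m=\lceil\lambda^{1/(1-\alpha)}\rceil$ gives $S_\rho(\lambda)=O(\lambda^{-\alpha/(1-\alpha)})$. The claim now follows from

$$\sum_tt^{p-1}|\rho_t|^p=(p-1)\int_0^\infty\lambda^{p-2}S_\rho(\lambda)\,d\lambda\qquad(p>1).$$

If $p(\rho)<2$, then (a) and (d) give $\alpha(\rho)=1-1/p(\rho)$. If $p(\rho)\ge2$, then (a) gives $\alpha(\rho)\ge1/2$. By (b), $\alpha(\rho)$ is at most the decay exponent of the singular values, and by (c) it attains that exponent whenever the exponent exceeds $1/2$. So the two are equal in this case. ∎
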